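# Limits of Exact Closed-Form Feedforward Inversion for Dual-Bridge Resonant DC/DC Converters via Galois Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borisevich recently gave exact arcsine formulas that place the current zero crossing of a lossless dual-bridge series resonant converter. This paper determines how far such formulas extend among passive reciprocal tanks whose poles are simple and are excited by both bridges. When one switching edge is solved for, a lossless resonant tank admits a closed form over a range of switching frequencies exactly when it has one mode, or two modes in the ratio 1:2 or 1:3. For every tank in the class, the least polynomial degree that an exact formula must solve is determined, except at isolated frequencies. A symmetric CLLC tank has a closed form over a frequency range only for $L_m/L=3/2$ and $L_m/L=4$, and explicit maps are given for the latter. A second theorem allows any number of edges, for DC-blocking tanks at fixed frequency. If all modes are damped and oscillatory, edges that move in closed form contribute exactly zero in total to the current at the prescribed crossing, even if integrals and the Lambert function are allowed. In particular, an arbitrarily small series resistance rules out exact counterparts of the arcsine maps.

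**Index Terms.** Series resonant converter, CLLC converter, feedforward inversion, monodromy group, elementary functions.

## I. Introduction

A dual-bridge resonant converter achieves soft switching by holding the zero crossing of the tank current at prescribed angles from the bridge edges. A feedforward controller must convert these angles and the voltage gain into switching times.

For the series LC tank, the first harmonic approximation (FHA) gives approximate formulas [1]. Borisevich [2] replaced them with exact ones, using the state-plane method of Oruganti and Lee [3]. Each exact map needs a single arcsine. The forward calculation extends readily to lossy and higher-order tanks, so one may hope that the inversion does too.

Obstructions to inversion in finite terms are classical. Liouville showed that Kepler's equation has no elementary solution. Ritt characterized the polynomials invertible by radicals [4] and the elementary functions with elementary inverses [5]. Modern treatments use monodromy [6] or the differential forms of Ax and Rosenlicht [7], [8]. Feit and Müller classified the primitive groups relevant to polynomials and Laurent polynomials [9], [10].

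However, these results do not say which groups arise from a tank. Nor do theorems about inverse functions cover a modulator that has several free edges and only one equation to satisfy. The contributions of this paper are:

1. A classification of tanks with simple, shared poles by the polynomial degree needed for single-edge inversion. The upper and lower bounds match outside isolated frequencies (Theorem 1).
2. Exact buck and boost maps for the symmetric CLLC tank with $L_m=4L$.
3. An impossibility theorem for DC-blocking tanks with only damped oscillatory modes and any number of edges, with a local converse (Theorem 2).

The main step in Theorem 1 is to drive one mode at a time into resonance, which exposes the Galois group. The transcendental case of that theorem is close to [5] and is included for completeness. The converse in Theorem 2 borrows mode cancellation from input shaping [11].

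## II. Converter Topology and Modulation

### A. Tank Model

The notation follows [2]. Time is $\theta=\omega_0t$, the normalized switching frequency is $F_n=\omega/\omega_0$, and the half-period is $\Theta=\pi/F_n$. A hat converts a switching angle to this time scale, as in $\hat d=d/F_n$. Voltages are referred to the primary and divided by $V_{in}$, and $G=nV_{out}/V_{in}$.

The primary tank current is

$$i=Y_1(p)\,v_{in}-Y_2(p)\,v_{out},\qquad Y_l(p)=\sum_{\lambda\in\Lambda}\frac{\gamma_{l\lambda}}{p-\lambda}. \tag{1}$$

Throughout, $Y_1$ and $Y_2$ are real rational functions with the same nonempty set $\Lambda$ of simple poles, so every $\gamma_{l\lambda}\ne0$. The poles satisfy $\operatorname{Re}\lambda\le0$, and residues at imaginary poles are real, as in every passive reciprocal network. The tank of [2] has $Y_1=Y_2=p/(p^2+1)$.

### B. Switching Waveforms and Steady State

Let $\operatorname{sq}$ be the square wave equal to $1$ on $(0,\Theta)$ and $-1$ on $(\Theta,2\Theta)$. With duty cycle $d$, shorting time $s$ and phase shift $\beta$,

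$$v_{in}=\tfrac12\big[\operatorname{sq}(\theta)-\operatorname{sq}(\theta-\hat d)\big],\qquad v_{out}=\tfrac G2\big[\operatorname{sq}(\theta-\hat\beta)+\operatorname{sq}(\theta-\hat\beta-\hat s)\big].$$

Resonant half-periods, at which some $1+e^{\lambda\Theta}$ vanishes, are excluded. Solving $\dot\xi=\lambda\xi+1$ with $\xi(\Theta)=-\xi(0)$ gives the half-wave-symmetric response of $Y_l$ to $\operatorname{sq}$:

$$h_l(\theta)=\sum_{\lambda\in\Lambda}\frac{\gamma_{l\lambda}}{\lambda}\left(\frac{2e^{\lambda\theta}}{1+e^{\lambda\Theta}}-1\right),\qquad 0\le\theta\le\Theta. \tag{2}$$

A pole at zero contributes $\gamma_{l0}(\theta-\Theta/2)$.

### C. Inversion Problem

The zero of $i$ is required to follow the primary edge by $\sigma\ge0$ and precede the secondary edge by $\delta\ge0$, so $\beta=\sigma+\delta$. For $\sigma\le d\le\pi$ and $\delta+s\le\pi$, superposition turns $i(\hat\sigma)=0$ into

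$$h_1(\hat\sigma)+h_1(\Theta+\hat\sigma-\hat d)+GB=0,\qquad B=h_2(\Theta-\hat\delta)+h_2(\Theta-\hat\delta-\hat s). \tag{3}$$

As in [2], the inversion solves this equation. The direction of the crossing and the remaining soft-switching conditions are separate checks.

- **Buck mode:** $s$ is fixed, $B\ne0$, and (3) is solved for $d$.
- **Boost mode:** $d=\pi$, $h_1(\hat\sigma)\ne0$, and (3) is solved for $s$.

The nonvanishing conditions ensure that the equation depends on $G$. Both modes have the form

$$h(x)=y(G), \tag{4}$$

where $h$ is $h_1$ or $h_2$ and $y$ is a nonconstant fractional linear function. An *inversion map* is a real-analytic solution $x(G)$ on an interval.

### D. Closed Forms

A function of $G$ has a *formula of degree $k$* if, on some disc centered in its interval, it lies in a finite tower of fields of meromorphic functions

$$\mathbb C(G)=K_0\subset K_1\subset\cdots\subset K_T,\qquad K_{i+1}=K_i(t). \tag{5}$$

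Each $t$ must be an exponential or logarithm of an element of $K_i$, or a root of a nonzero polynomial of degree at most $k$ over $K_i$. The *inversion degree* $\kappa$ is the least such $k$ for $x(G)$, with $\kappa=\infty$ if there is none.

A *closed form* is a formula of degree 1. This allows arithmetic, radicals, and trigonometric and inverse trigonometric functions, nested to any depth. All complex constants are available, so dependence on $\sigma$, $\delta$, $F_n$ and component values costs nothing. The disc may be arbitrarily small, so the lower bounds also exclude piecewise formulas.

## III. Exact Inversion with One Free Edge

### A. Tank Degree

Let $\mathcal N$ denote a finite set of positive integers with greatest common divisor 1, let $N=\max\mathcal N$, and let $\mu>0$. Define the *tank degree* $D$ from the poles alone:

| Type | Pole set $\Lambda$ | $D$ |
|---|---|---|
| inductive | $\{0\}$ | $1$ |
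| real | $\{-\mu k:k\in\mathcal N\}$ | $N$ |
| odd | $\{\pm j\mu k:k\in\mathcal N\}$, all $k$ odd | $N$ |
| mixed | $\{\pm j\mu k:k\in\mathcal N\}$, some $k$ even | $2N$ |
| transcendental | any other set | $\infty$ |

### B. Classification

**Theorem 1.** *For a tank as in Section II, every buck or boost inversion map satisfies the following.*

1. *If $D\le4$, then $\kappa=1$.*
2. *If $5\le D<\infty$, then $\kappa=D$ for all but finitely many $\Theta$ in any bounded interval.*
3. *If $D=\infty$, then $\kappa=\infty$ for every nonresonant $\Theta$.*

The proof is in Appendix A. The result holds for every choice of nonzero residues, so no tuning that preserves the poles can lower $\kappa$ over a frequency range.

Among lossless tanks, $D\le4$ leaves the pure inductor and the three mode patterns $\{1\}$, $\{1,2\}$ and $\{1,3\}$. The tank of [2] is the first pattern. An LCL tank has a pole at zero together with an imaginary pair, so it has $\kappa=\infty$.

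The exceptional frequencies in part 2 can occur. Fix $\Theta_0\in(3\pi/5,\pi)$ and take modes $1,3,5$ with positive residues proportional to

$$10\cos\tfrac{\Theta_0}2,\qquad -15\cos\tfrac{3\Theta_0}2,\qquad 5\cos\tfrac{5\Theta_0}2.$$

At $\Theta=\Theta_0$, the response (2) is a multiple of $\sin^5(\theta-\Theta_0/2)$, which has a closed-form inverse.

### C. Exact Inversion: CLLC Tank

A symmetric CLLC tank has equal series branches $L,C$ on both sides of a magnetizing inductance $L_m$. Its normalized admittances are

$$Y_{1,2}=\frac12\left[\frac p{p^2+1}\pm\frac p{(1+2L_m/L)p^2+1}\right].$$

The mode ratio is $\sqrt{1+2L_m/L}$. By Theorem 1, a closed form exists over a frequency range exactly when

$$\boxed{L_m/L\in\{3/2,\;4\}.}$$

The first value leads to a quartic. For the second, take $F_n>1$ and put

$$\varepsilon=\frac{2\cos(\Theta/3)-1}3,\qquad \rho_\pm=\sqrt{1\pm\varepsilon/3},\qquad H_\pm(\xi)=\sin\xi\pm\varepsilon\sin\frac\xi3.$$

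Then $2\cos(\Theta/2)\,h_{1,2}(\theta)=H_\pm(\theta-\Theta/2)$. The substitution $\sin(\xi/3)=\rho_\pm\sin\phi$ gives $H_\pm=\rho_\pm^3\sin3\phi$. Since $4\sin^2(\Theta/6)=1-3\varepsilon\le\rho_\pm^2$, the range $|\xi|\le\Theta/2$ lies within $|\phi|\le\pi/6$. Hence $H_\pm$ is increasing there, with inverse

$$J_\pm(y)=3\arcsin\!\left(\rho_\pm\sin\!\Big(\tfrac13\arcsin\frac y{\rho_\pm^3}\Big)\right).$$

Whenever (3) has a solution in the stated range, the buck and boost maps are

$$\boxed{\hat d=\hat\sigma+\tfrac\Theta2+J_+\!\Big(GH_-(\tfrac\Theta2-\hat\delta)+GH_-(\tfrac\Theta2-\hat\delta-\hat s)-H_+(\tfrac\Theta2-\hat\sigma)\Big)} \tag{6}$$

$$\boxed{\hat s=\tfrac\Theta2-\hat\delta+J_-\!\Big(H_-(\tfrac\Theta2-\hat\delta)-\tfrac2GH_+(\tfrac\Theta2-\hat\sigma)\Big)} \tag{7}$$

Setting $\varepsilon=0$ recovers the maps of [2].

## IV. Exact Inversion with Additional Edges

### A. Modulation Laws

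A designer could try to evade Theorem 1 by moving $d$ and $s$ together or by adding pulses. For arbitrary half-wave-symmetric bridge waveforms, (3) becomes

$$\sum_k b_k\,h_{l_k}(x_k)=0. \tag{8}$$

Here $x_k\in[0,\Theta]$ is the time from edge $k$ to the prescribed crossing. Primary edges have $l_k=1$ and $b_k=\pm1$. Secondary edges have $l_k=2$ and $b_k=\pm G$.

At fixed $\Theta$, a *law* is a finite family of real-analytic functions $x_k(G)$ satisfying (8) on an interval. An edge is *moving* if $x_k$ is nonconstant. The law is *active* if the sum over its moving edges is not identically zero. In an inactive law, the stationary edges already satisfy (8) by themselves at every gain.

A *generalized closed form* allows the following further steps in (5):

- roots of polynomials of any degree;
- indefinite integrals;
- holomorphic solutions of $Q(t,e^t)=0$, where $Q$ is a nonzero polynomial over $K_i$.

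The last step includes the Lambert function and the solution of Kepler's equation.

### B. Effect of Damping

**Theorem 2.** *Let a tank as in Section II block DC, so that $Y_1(0)=Y_2(0)=0$, and fix $\Theta$.*

1. *If no pole is real or purely imaginary, then no active law has all its edges in generalized closed form, whatever their number.*
2. *Suppose some pole is real or purely imaginary. Take any solution of (3) at a gain $G_0>0$ with $d<\pi$ and $B\ne0$. Adding one rigid burst of primary pulses per half-cycle gives an active closed-form law on an interval of gains arbitrarily close to $G_0$. The burst position is given by one logarithm or one arcsine.*

**Corollary.** *Add a series resistance $0<R<2\sqrt{L/C}$ to the tank of [2]. Fix $F_n>1$ and angles with $\sigma+\delta<\pi$. Every solution $(d(G),s(G))$ of (3) in generalized closed form is constant.*

A constant solution performs no feedforward action, and it requires the current due to each bridge to vanish separately at $\hat\sigma$. In the lossless series tank, this is the zero-power point $d=2\sigma$, $s=\pi-2\delta$.

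### C. Mode Cancellation with One Notch

For a lossless tank with exactly two modes $0<\omega_1<\omega_2$, cancellation is explicit. Put $a=\pi/(3\omega_2)$ and replace the turn-off at $\hat d$ by an off–on–off sequence at $\hat d-a$, $\hat d$, $\hat d+a$. This is the unity-magnitude shaper of [11].

For $\hat\sigma+a\le\hat d\le\Theta-a$, the moving term $h_1(x)$ in (3) becomes

$$h_1(x+a)-h_1(x)+h_1(x-a).$$

Mode $\omega_k$ is multiplied by $2\cos(\omega_ka)-1$, which vanishes only for $k=2$. One arcsine then solves for $\hat d$ at any mode ratio. The added edges need not switch softly.

## V. Numerical Results

Table I applies Theorem 1 to the symmetric CLLC tank. Table II evaluates (6) and (7) at four operating points from [2].

**Table I. Inversion degree outside exceptional frequencies**

| $L_m/L$ | 3/2 | 3 | 4 | 5 | 15/2 | 12 |
|---|---|---|---|---|---|---|
| Mode ratio | 2 | $\sqrt7$ | 3 | $\sqrt{11}$ | 4 | 5 |
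| $\kappa$ | 1 | $\infty$ | 1 | $\infty$ | 8 | 5 |

**Table II. Exact switching angles at $F_n=1.5$, with $s=0$ in buck mode**

| $\sigma$ | $\delta$ | $G$ | Unknown | Series LC [2] | CLLC, $L_m=4L$ |
|---|---|---|---|---|---|
| 0.1 | 0 | 0.7 | $d$ | 2.258 | 2.013 |
| 0.2 | 0 | 0.7 | $d$ | 2.422 | 2.175 |
| 0.1 | 0.1 | 0.7 | $d$ | 2.179 | 1.949 |
| 0.1 | 0 | 1.3 | $s$ | 0.934 | 0.609 |

## VI. Conclusion

For tanks with simple poles excited by both bridges, the closed-form inversion of [2] has the following reach.

1. With one free edge and a range of frequencies, it extends to exactly two further lossless resonant patterns, 1:2 and 1:3.
2. Other lossless resonant tanks require a polynomial of degree exactly $D\ge5$, outside isolated frequencies, or have no elementary inversion.
3. If a DC-blocking tank has only damped oscillatory modes, additional edges cannot supply an active closed-form law.

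These bounds concern exact formulas and do not obstruct accurate numerical inversion. Repeated poles and laws that also vary the switching frequency with $G$ are not treated.

## Appendix A. Galois Analysis of the Inversion Equation

### A. Algebraic Form of the Response

For real type, put $z=e^{-\mu x}$ and $w=e^{-\mu\Theta}$. Up to an additive constant, which is absorbed into $y$, the response (2) is

$$f(z)=\sum_{k\in\mathcal N}a_kz^k,\qquad a_k=\frac{c_k}{1+w^k}.$$

For odd and mixed type, put $z=e^{j\mu(x-\Theta/2)}$ and $w=e^{j\mu\Theta/2}$. Since the residues are real, the response is

$$f(z)=\sum_{k\in\mathcal N}a_k(z^k-z^{-k}),\qquad a_k=\frac{c_k}{w^k+w^{-k}}.$$

In both formulas, the $c_k$ are nonzero and independent of $w$. For odd type, $f(z)=P(z-1/z)$ with $P$ an odd polynomial of degree $N$.

Let $F=P$ for odd type and $F=f$ otherwise. Then $\deg F=D$. Let $\Gamma$ be the monodromy group of $F$, which is the Galois group of the equation $F=y$ over $\mathbb C(y)=\mathbb C(G)$.

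Now allow $w$ to be complex. Outside a finite set, the coefficients are finite and nonzero, and the multiplicities of critical points and coincidences of critical values are constant. Call these $w$ *generic*. The corresponding coverings form a locally trivial family over a connected base, so they have the same permutation group $\Gamma$.

Call $m\in\mathcal N$ *isolated* if no other element of $\mathcal N$ is an odd multiple of $m$. Every $m>N/3$ is isolated. Put $w_m=e^{j\pi/m}$ for real type and $w_m=e^{j\pi/(2m)}$ otherwise. For isolated $m$,

$$w\to w_m:\qquad a_m\to\infty,\quad\text{and every other }a_k\text{ has a finite nonzero limit.} \tag{9}$$

For a lossless tank, this limit tunes the switching frequency to mode $m$.

### B. Primitivity

**Lemma 1.** *If $5\le D<\infty$, then $\Gamma$ is primitive for generic $w$.*

*Proof.* Suppose $\Gamma$ has $r$ blocks, with $1<r<D$. By Lüroth's theorem, for every generic $w$ the map $F$ is a composition with outer factor $A$ of degree $r$.

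The map $A$ has at most two distinct poles, since $F$ does. If it has two, the type is mixed and the inner factor is totally ramified at $0$ and $\infty$. Up to a fractional linear change, that factor is $z^{D/r}$, contradicting $\gcd\mathcal N=1$.

We may therefore take $A$ to be a polynomial and write

$$f/a_N=\prod_{i=1}^r(U-u_i). \tag{10}$$

Here $U$ is a Laurent polynomial with leading term $z^\ell$, where $\ell=N/r$. For real type, $U$ is a polynomial. Otherwise, its lowest exponent is $-\ell$. For real and odd type, $\ell\ge2$.

Let $m$ be the second largest element of $\mathcal N$. Comparing the highest terms in (10) shows that $U$ has an exponent in $(0,\ell)$ exactly when $m>N-\ell$. In that case its highest such term is

$$b\,z^{\ell-(N-m)},\qquad b=\frac{a_m}{r\,a_N}.$$

Moreover, $m>N/2$, so $m$ is isolated. Let $\|\cdot\|$ denote the largest modulus of a coefficient. Gelfond's inequality [12] states that $\prod\|p_i\|\le C\|\prod p_i\|$ for polynomials, with $C$ depending only on the total degree. After clearing negative powers, it gives, as $w\to w_m$,

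$$|b|^r\le\prod_i\|U-u_i\|\le C\|f/a_N\|=O(|b|).$$

This is impossible because $b\to\infty$ and $r\ge2$.

Thus $m\le N-\ell$, and $U$ has no exponent in $(0,\ell)$. Comparing the lowest terms excludes $(-\ell,0)$ in the same way. Hence $\ell$ divides every element of $\mathcal N$, so $\ell=1$ and the type is mixed.

Now $U=z+c_0+c/z$, so $f(c/z)=f(z)$. This forces $c^k=-1$ for all $k\in\mathcal N$. Since $\gcd\mathcal N=1$, we get $c^2=1$. Then $c=-1$ and every $k$ is odd, a contradiction. ∎

### C. The Monodromy Group

We use the classifications of Feit and Müller, stated in [10, Theorems 3.1 and 3.3]. Both rest on the classification of finite simple groups. Let $\Gamma$ be primitive of degree $D\ge5$ and not contain the alternating group $A_D$.

- If $\Gamma$ contains a $D$-cycle, then it is projective, or lies in $\mathrm{AGL}_1(D)$ with $D$ prime, or is $\mathrm{PSL}_2(11)$ or $M_{11}$ on 11 points, or is $M_{23}$ on 23 points.
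- If $\Gamma$ contains a product of two disjoint $D/2$-cycles, then it is projective, or is affine with $D$ a power of 2, or lies in $S_5$, $M_{12}$, $\operatorname{Aut}M_{22}$ or $M_{24}$ on 10, 12, 22 or 24 points, respectively.

Here projective means $\mathrm{PSL}_a(q)\le\Gamma\le\mathrm{P\Gamma L}_a(q)$, acting on $D=(q^a-1)/(q-1)$ points.

A nonidentity element of $\mathrm{AGL}_1(D)$ fixes at most one point. In the individual groups of degrees $10,11,12,22,23,24$, it fixes at most $4,3,4,8,7,8$ points, respectively. A nonidentity projective linear map fixes at most $(D-1)/q+1$ points, and at most $(D-1)/2$ if $q=2$. Any other semilinear map fixes at most $(q^{a/2}-1)/(q^{1/2}-1)$ points. These numbers are all below $D/2$, since $\mathrm{PSL}_2(4)=A_5$ is excluded.

Also, a primitive group containing a transposition is symmetric. We obtain the following.

**Criterion.** *A primitive group of degree $D\ge5$ with one of the two cycle types above contains $A_D$ if some nonidentity element moves at most $D/2$ points. In the two-cycle case with $D$ a power of 2, we require that element to be a transposition.*

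**Lemma 2.** *If $5\le D<\infty$, then $\Gamma\supseteq A_D$ for generic $w$.*

*Proof.* A loop around $y=\infty$ gives two $N$-cycles for mixed type and a $D$-cycle otherwise. By Lemma 1, it remains to find the element required by the criterion.

*Large critical values.* Suppose the type is real or mixed. Let $m<N$ be isolated and put $g=\gcd(N,m)$. For mixed type, assume $N-m$ is odd. We claim that some nonidentity element moves at most $2g$ points.

In the limit (9), $f$ has $N-m$ simple critical points tending to infinity. They satisfy

$$z^{N-m}\sim-\frac{m\,a_m}{N\,a_N},\qquad f(z)\sim\Big(1-\frac mN\Big)a_mz^m.$$

Their values are asymptotic to $v\zeta$, where $|v/a_m|\to\infty$ and $\zeta$ runs $g$ times through the $(N-m)/g$-th roots of unity.

For mixed type, the reciprocal points are also critical, with values asymptotic to $-v\zeta$. These differ from the previous values because $(N-m)/g$ is odd. All remaining critical points stay bounded, and for mixed type they stay away from zero. Their values are therefore $O(|a_m|)$.

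Some critical value thus has between 1 and $g$ critical points above it, all simple. A loop around it proves the claim.

*Mixed type.* Let $m$ be the largest element of $\mathcal N$ whose parity differs from that of $N$. It exists and is isolated. The claim gives an element moving at most $2g\le N=D/2$ points. If $D$ is a power of 2, then $g=1$ and the element is a transposition.

*Real type.* Let $m_0=\min\mathcal N$. If $m_0>N/2$, every element is isolated. Since $N\ge5$ and $\gcd\mathcal N=1$, some $m\in\mathcal N$ differs from both $N$ and $2N/3$. Then $g\le N/4$, and the claim suffices.

If $m_0\le N/2$, let $w\to w_N$ and substitute $z=\tau Z$, where $\tau^{N-m_0}=a_{m_0}/a_N$. Then

$$\frac{f(\tau Z)}{a_{m_0}\tau^{m_0}}\longrightarrow Z^N+Z^{m_0}.$$

For $m_0=1$, the limit has $N-1$ distinct critical values, so $\Gamma$ contains a transposition. For $m_0\ge2$, the nonzero roots of $f$ are simple near this limit, so a loop around $y=0$ is an $m_0$-cycle.

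*Odd type.* Define $Q_k$ by $Q_k(z-1/z)=z^k-z^{-k}$. As $w\to w_N$, the polynomial $P/a_N$ tends to $Q_N$, which has $N-1$ simple critical points with values $\pm2j$. For generic $w$, all critical points of $P$ are therefore simple. Near this limit, its critical values are nonzero and occur in opposite pairs, so their number is even.

If there are at least four, one has at most $(N-1)/4$ critical points above it. This gives the required element.

Otherwise there are exactly two, $\pm v$, for all generic $w$. Since $P$ is odd, $N^2(P^2-v^2)=(u^2-4\alpha)P'^2$ for some $\alpha$. Differentiating gives

$$N^2P=(u^2-4\alpha)P''+uP'.$$

This equation has a unique monic solution of degree $N$, namely

$$u^N-N\alpha\,u^{N-2}+\tfrac12N(N-3)\alpha^2u^{N-4}+\cdots. \tag{11}$$

For $\alpha=-1$ it is $Q_N$. Write $P/a_N=Q_N+b_1Q_{N-2}+b_2Q_{N-4}+\cdots$. Comparison with (11) yields

$$b_1=-N(\alpha+1),\qquad (N-3)\,b_1^2=2N(b_1+b_2).$$

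If $N-2\notin\mathcal N$, then $\alpha=-1$ and $\mathcal N=\{N\}$, which is impossible. If $N-2\in\mathcal N$, it is isolated. The limit (9) then makes $b_1$ unbounded while $b_2$ stays bounded, contradicting the second identity. ∎

### D. Degree Lower Bound

**Lemma 3.** *If $\Gamma\supseteq A_D$ and $D\ge5$, no root of $F=y$ has a formula of degree less than $D$.*

*Proof.* This is the classical argument (see [6]). Let $\Gamma_i$ be the Galois group over $K_i$ in (5), and suppose $\Gamma_i\supseteq A_D$.

An algebraic step of degree less than $D$ gives $[\Gamma_i:\Gamma_{i+1}]<D$. Since $A_D$ has no proper subgroup of index less than $D$, it remains in $\Gamma_{i+1}$.

A transcendental step leaves the group unchanged. An algebraic logarithm already lies in $K_i$, as one sees by taking its trace. An algebraic exponential has a power in $K_i$, as one sees by taking its norm, and so generates a cyclic extension. The perfect group $A_D$ survives this step too.

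The equation therefore stays irreducible over $K_T$. ∎

### E. Descent Through a Tower

Work among meromorphic functions on a disc, with $\partial=d/dG$, also written as a prime. Call a subfield *closed* if it contains $\mathbb C(G)$, is stable under $\partial$, and contains every meromorphic function on the disc that is algebraic over it.

Let $K$ be closed and $t\notin K$. Let $K^+$ consist of the functions algebraic over $K(t)$. Consider three kinds of step:

- **(P)** $t'\in K$;
- **(E)** $t'/t\in K$;
- **(L)** $V=e^t$ is algebraic over $K(t)$.

The next lemma uses the method of [7], [8].

**Lemma 4.** *Let $x$ be holomorphic, and let $\lambda,\nu$ be nonzero with $\lambda/\nu\notin\mathbb Q$.*

1. *If $e^{\lambda x},e^{\nu x}\in K^+$, then $x'\in K$. For (P) and (L), both exponentials lie in $K$.*
2. *If $x,e^{\lambda x}\in K^+$ and the step is (P) or (E), then $x'\in K$.*
3. *If either pair is algebraic over $\mathbb C(G)$, then $x$ is constant.*

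*Proof.* Generate a field $\mathcal F$ over $K$ by $t$, the given pair, and $V$ in case (L). It is a function field in one variable over $K$, and its elements without poles lie in $K$. In the three cases, respectively, put

$$\eta=\mathrm dt,\qquad \eta=\frac{\mathrm dt}t,\qquad \eta=\frac{\mathrm dV}V-\mathrm dt.$$

For (P) and (L), $\eta$ has a multiple pole at every pole of $t$. In all cases $\eta\ne0$.

The fields $\mathcal F$ and $K^+$ are stable under $\partial$. For (L), this follows by differentiating a minimal relation $Q(t,V)=0$. The coefficient $Q_t+VQ_V$ of $t'$ cannot vanish, because that would give $\eta=0$.

Put $E_1=e^{\lambda x}$ and $E_2=e^{\nu x}$. For parts 1 and 2, respectively, let

$$\psi=\nu\frac{\mathrm dE_1}{E_1}-\lambda\frac{\mathrm dE_2}{E_2},\qquad \psi=\frac{\mathrm dE_1}{E_1}-\lambda\,\mathrm dx.$$

Evaluate these expressions on a derivation by substituting it for $\mathrm d$. Then $\eta(\partial)\in K$ and $\psi(\partial)=0$. Let $X$ be the $K$-derivation of $\mathcal F$ with $\eta(X)=1$. The commutator $[\partial,X]$ is a $K$-derivation, and

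$$\eta([\partial,X])=\partial\,\eta(X)-X\eta(\partial)=0.$$

Hence $[\partial,X]=0$. The same identity for $\psi$ gives $\partial\,\psi(X)=0$. Thus $\psi=c\eta$ as differentials of $\mathcal F/K$, with $c\in\mathbb C$.

*Part 1.* The form $\psi$ has only simple poles, with residues $\nu\operatorname{ord}E_1-\lambda\operatorname{ord}E_2$. For (P) and (L), this forces $c=0$. Since $\lambda/\nu\notin\mathbb Q$, both orders vanish at every place, so $E_1,E_2\in K$.

For (E), the residues equal $c\operatorname{ord}t$. Choose a place where $t,E_1,E_2$ have orders $n_0\ne0,n_1,n_2$. Eliminating $c$ gives, at every place,

$$\nu\operatorname{ord}(E_1^{n_0}/t^{n_1})=\lambda\operatorname{ord}(E_2^{n_0}/t^{n_2}).$$

Hence $E_1^{n_0}/t^{n_1}\in K$, and logarithmic differentiation gives $x'\in K$.

*Part 2.* For (P), $\eta$ has no residues, so $E_1\in K$. For (E), $\eta$ has no multiple poles, so $x\in K$.

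*Part 3.* Here $\psi=0$ on a compact Riemann surface. Its residues show that $E_1$ has no zeros or poles, so it is constant. ∎

### F. Damped Tanks with Many Edges

**Lemma 5.** *If $Y_1(0)=Y_2(0)=0$ and no pole lies on either axis, every law in generalized closed form is inactive.*

*Proof.* Take a disc centered on the real axis and define $u^*(G)=\overline{u(\bar G)}$. Then $x_k^*=x_k$. Extend a tower for the law by all the functions $e^{\lambda x_k}$.

We replace it by a chain of closed, $*$-stable fields $K_0\subset\cdots\subset K_T$, starting with the algebraic functions. Take the generators $t$ in order, skip adjunctions that add nothing, and close the field after each adjunction:

- For (P), adjoin $t+t^*$ and then $t-t^*$, as two links of kind (P).
- For (E), adjoin $tt^*$ and then $t/t^*$, as two links of kind (E).
- For (L), adjoin $t$ and $t^*$ as one link, consisting of at most two steps of kind (L).

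If $e^{\lambda x_k}\in K_{i+1}$, conjugation gives $e^{\bar\lambda x_k}\in K_{i+1}$. The ratio $\lambda/\bar\lambda$ is not real. Lemma 4, applied twice if necessary for (L), therefore gives

$$e^{\lambda x_k}\in K_{i+1}\quad\Longrightarrow\quad x_k'\in K_i. \tag{12}$$

We also need a standard independence fact. Nonzero functions with logarithmic derivatives in $K_i$ are linearly independent over $K_i$ if no two are proportional over $K_i$. Indeed, absorb the coefficients of a shortest relation to write it as $\sum E_a=0$. Then $\sum(E_a'/E_a-E_1'/E_1)E_a=0$ is shorter, so $E_2/E_1$ is constant, a contradiction.

Let $S$ be the sum over the moving edges in (8). It is minus the stationary sum, so $S\in\mathbb C(G)$. The constant term of (2) is $Y_l(0)=0$, so

$$S=\sum_{k\text{ moving}}\;\sum_{\lambda\in\Lambda}\alpha_{k\lambda}e^{\lambda x_k},\qquad \alpha_{k\lambda}\in\mathbb C(G).$$

Let $S_i$ be the sum of those terms whose exponential lies in $K_i$. Then $S_T=S$.

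Suppose $S_{i+1}=S$, and group its terms by proportionality over $K_i$. By (12) and the independence fact, every group not proportional to 1 sums to zero. Hence $S_i=S$.

It follows that $S=S_0$. By Lemma 4, part 3, no moving edge contributes to $S_0$. Thus $S=0$. ∎

### G. Proofs of the Main Results

*Proof of Theorem 1.* For inductive type, (4) is linear. For the other finite types, one solves $F=y$, then a quadratic for odd type, and takes a logarithm. This gives $\kappa\le D$. If $D\le4$, solution by radicals gives $\kappa=1$.

If $5\le D<\infty$, a formula for $x$ gives one of the same degree for $z$ and $z-1/z$. Lemmas 2 and 3 give $\kappa\ge D$ for generic $w$. Only finitely many $\Theta$ in a bounded interval yield nongeneric $w$.

Suppose $D=\infty$. If all poles were nonzero with rational ratios, then $\bar\lambda=\pm\lambda$ and the type would be real, odd or mixed. Hence $\Lambda$ contains two nonzero poles with ratio outside $\mathbb Q$, or contains zero and a nonzero pole.

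Assume $x$ lies in a tower (5), and close each field. Every nontrivial step is then (P) or (E). If $x'\in K_i$, repeated differentiation of (4) puts every $h^{(r)}(x)$ in $K_i$. A Vandermonde system then gives $e^{\lambda x}\in K_i$ for each nonzero pole. If $0\in\Lambda$, (4) also gives $x\in K_i$.

Lemma 4 now moves $x'$ down one field. At the bottom, part 3 makes $x$ constant, contradicting (4). ∎

*Proof of Theorem 2.* Part 1 is Lemma 5. For part 2, let $\lambda_0$ be a pole on an axis. It is nonzero because the tank blocks DC.

The Hobby–Rice theorem [13] states that any $m$ real integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $m$ sign changes. It gives a function $\chi$ on $[0,\ell]$, with at most $|\Lambda|-1$ sign changes, such that

$$I_\lambda:=\int_0^\ell\chi(\theta)e^{-\lambda\theta}\,d\theta=0\qquad(\lambda\in\Lambda,\ \lambda\ne\lambda_0,\bar\lambda_0).$$

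For small $\ell$, every nonzero real-valued combination of the functions $e^{-\lambda\theta}$ has at most $|\Lambda|-1$ zeros in $[0,\ell]$, counted with multiplicity. This is the local disconjugacy of their differential equation. Choose a combination $\varphi$ that vanishes at the sign changes of $\chi$, with the rest of its $|\Lambda|-1$ zeros at $0$. Then $\chi\varphi$ has constant sign, so its integral is nonzero. Hence $I_{\lambda_0}\ne0$.

Insert $\chi(\theta-\tau)$ in the primary zero interval, with $\hat d<\tau<\Theta-\ell$, and extend it with half-wave symmetry. Its jumps $\Delta_a$, at offsets $\theta_a$, satisfy $\sum_a\Delta_ae^{-\lambda\theta_a}=\lambda I_\lambda$. By (2), only $\lambda_0$ and $\bar\lambda_0$ contribute to its current at $\hat\sigma$. The crossing condition becomes

$$(G-G_0)B+Ce^{-\lambda_0\tau}=0\qquad\text{or}\qquad (G-G_0)B+C\sin(|\lambda_0|\tau+\phi)=0,$$

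according as $\lambda_0$ is real or imaginary. Here $C\ne0$ and $C=O(\ell)$. One logarithm or arcsine gives $\tau(G)$ on an interval within $O(\ell)$ of $G_0$. The burst's contribution is nonzero, so the law is active. ∎

*Proof of the Corollary.* Here $h_1=h_2=Ce^{-\zeta\theta}\sin(\nu\theta+\phi)$, with $C\ne0$, $\zeta>0$ and $0<\nu<1$. Since $\Theta<\pi$, this function has at most one zero in $[0,\Theta]$.

If exactly one of $d,s$ moves, its term in (3) is not identically zero. If both move, the stationary sum is $h_1(\hat\sigma)+Gh_1(\Theta-\hat\delta)$. This is not identically zero because $\hat\sigma\ne\Theta-\hat\delta$. Every nonconstant law is therefore active, and Theorem 2 excludes it. ∎
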